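\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}

\title{\bf The Sharp Rate of Eigenvalue Decay in Sinkhorn Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many coordinates are needed to represent the Sinkhorn divergence on the space of all probability measures on a cube in $\RR^d$. For every regularization parameter $\eps>0$, the worst-case size of the $k$-th normalized eigenvalue in Sinkhorn multidimensional scaling is $\exp(-\Theta((\log k)^{1+1/d}\log\log k))$. No assumption is made on the number or the regularity of the measures. Without regularization, and for $d\ge2$, the corresponding rate is $k^{-1/2}$ up to logarithms, which is the slowest rate that a bounded kernel can have. As applications, we show that $\delta^{-o(1)}$ fixed landmarks determine all Sinkhorn divergences to accuracy $\delta$, that plots of continuous shape functionals are close to graphs, and that the plot of the cone-type functional collapses onto a cone as $\eps\to\infty$.
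\end{abstract}

\section{Introduction}

Drawing a map from a table of distances is one of the oldest problems of applied geometry. Its modern solution goes back to Schoenberg \cite{Sch}: one turns the squared distances into a Gram matrix and reads coordinates off the leading eigenvectors. This procedure is called classical multidimensional scaling (MDS), and what it loses is recorded by the discarded eigenvalues. For points of $\RR^d$, at most $d$ eigenvalues are nonzero. For data from a curved space of infinite dimension, it is not clear that any moderate number of coordinates is enough.

Yachimura, Okamoto and Cavallina \cite{YOC} applied MDS to such a space in order to draw the landscapes of shape functionals. Their method, \emph{Sinkhorn MDS}, regards a shape as a probability measure and uses the Sinkhorn divergence $SD_\eps$ \cite{Fey} as a squared distance. They compare the embedding with the unregularized one, known as Wassmap \cite{Ham}, and they ask for a proof that their cone-type plots become aligned as $\eps$ grows. Their work leaves open a more basic question: \emph{how much of the geometry of the shape space can $k$ coordinates retain?}

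Several lines of research come close to this question. Rana et al.\ \cite{Ran} recover Wasserstein distance matrices from a few columns under a low-rank hypothesis, and propose to study when low rank or fast spectral decay actually holds. Summability of the eigenvalues is a central issue for MDS on infinite spaces, and it can fail \cite{LM,KST}. The Wasserstein space over $\RR^3$ has no coarse embedding into Hilbert space \cite{ANN}, although large subsets have bi-H\"older embeddings \cite{LeM}. The square root of $SD_\eps$ is not even a metric \cite{Lav}. Low-rank approximations are known for analytic kernels in finitely many variables \cite{LR,UT}, and in particular for the Gibbs kernel inside a single transport problem \cite{Alt}. Here the kernel is the transport cost itself, and its arguments are measures. To our knowledge, the only bound available for the $k$-th normalized eigenvalue of an arbitrary family was the trivial one, $O(k^{-1/2})$.

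In this paper, we answer the question up to constants in the exponent (Theorem \ref{main}). For each $\eps>0$, the least rank of a kernel that approximates $SD_\eps$ uniformly within $\delta$ is
\begin{equation}\label{rank}
\exp\left(\Theta\left(\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{\frac{d}{d+1}}\right)\right)\qquad(\delta\to0),
\end{equation}
and the worst-case eigenvalues of Sinkhorn MDS decay at the matching rate. This rank grows more slowly than every power of $1/\delta$ and faster than every power of $\log(1/\delta)$. For $\eps=0$ and $d\geq2$, we show that the trivial eigenvalue bound is essentially attained and that the rank is at least $\exp(c\delta^{-1/8})$ (Theorem \ref{wass}). Thus the regularization, which was introduced to save computing time, also changes the number of coordinates that the space requires.

The upper estimate applies Lagrange inversion to the Schr\"odinger system. It uses the known invertibility of the linearized system \cite{CL,Lav}, and a thresholding of power series that is familiar from parametric equations \cite{CD}. For the lower estimate, we continue the transport cost to an imaginary regularization parameter, where a suitable problem can be solved exactly. Analyticity in $\eps>0$ was established in \cite{CPT}.

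The rest of the paper has four parts. Section \ref{pre} collects the notation and the tools. Section \ref{spec} states and proves the two main theorems. Section \ref{app} turns to the visualization of shape functionals, including the alignment question, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}

Throughout, $X=[-1,1]^d$, and $\PP$ is the set of probability measures on $X$ with the weak topology. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

\subsection{Classical multidimensional scaling}

Let $A$ be a real symmetric $N\times N$ matrix with zero diagonal. Put $H_N=I-N^{-1}\mathbf 1\mathbf 1^T$ and $B=-\frac12H_NAH_N$. If $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of $B$, with orthonormal eigenvectors $v_j$, then
\begin{equation}\label{mds}
A_{ii'}=\sum_{j=1}^N\lambda_j\,(v_j(i)-v_j(i'))^2 .
\end{equation}
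The $k$-dimensional MDS embedding is $\Phi_k(i)=((\lambda_j^+)^{1/2}v_j(i))_{j\le k}$, where $\lambda^+=\max(\lambda,0)$ and coordinates with $j>N$ are zero.

We write $s_k(B)$ for the $k$-th largest of the numbers $|\lambda_j|$, and set $s_k(B)=0$ for $k>N$. Recall that $s_{k+1}(B)$ is the distance in operator norm from $B$ to the matrices of rank at most $k$. Recall also that the operator norm of an $N\times N$ matrix lies between its largest absolute entry and $N$ times that entry.

A kernel has \emph{rank at most $k$} if it has the form $\sum_{j\le k}f_j(\mu)g_j(\nu)$ for some complex-valued functions $f_j,g_j$.

\subsection{Fundamental tools for the spectral analysis}

We need two classical facts. Below, $[\zeta^a]$ denotes a Taylor coefficient at the origin, and $G^a=\prod_jG_j^{a_j}$.

\begin{lem}[Lagrange--Good formula \cite{Good,Ges}]\label{good}
Let $G=(G_1,\dots,G_n)$ and $\psi$ be holomorphic near $0\in\CC^n$. Let $\zeta(s)$ be the solution of $\zeta=sG(\zeta)$ with $\zeta(0)=0$. For small $s\in\CC$,
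\[
\frac{\psi(\zeta(s))}{\det(I-sG'(\zeta(s)))}=\sum_{a\in\NN_0^n}s^{|a|}\,[\zeta^a](\psi G^a).
\]
\end{lem}

\begin{lem}[Extrapolation]\label{extra}
Let $0<h\le W$, and let $P_0,\dots,P_D$ be the Lagrange polynomials of the nodes $z_l=lh/D$. Suppose that $f$ is holomorphic and bounded by $f_0$ on $\{|z|<5W\}$. Then, for $|z|\le W$,
\[
\sum_l|P_l(z)|\le(4eW/h)^D,\qquad \Big|f(z)-\sum_lf(z_l)P_l(z)\Big|\le2^{-D}f_0 .
\]
\end{lem}

\begin{proof}
We have $|P_l(z)|\le(2WD/h)^D/(l!(D-l)!)$, and $D!\ge(D/e)^D$ gives the first bound. Hermite's remainder formula, on circles of radius tending to $5W$, bounds the error by $\frac54\,2^{-D-1}f_0$.
\end{proof}

\subsection{Entropic optimal transport and Sinkhorn divergence}

For $\mu,\nu\in\PP$ and $\eps>0$, let
\begin{align*}
\OT_\eps(\mu,\nu)&=\min_{\pi}\int|x-y|^2\,d\pi+\eps\,\KL(\pi\,|\,\mu\otimes\nu),\\
SD_\eps(\mu,\nu)&=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu),
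\end{align*}
where $\pi$ runs over the couplings of $\mu$ and $\nu$. We write $SD_0$ for the squared Wasserstein distance. Each $SD_\eps$ is continuous on $\PP^2$ and positive off the diagonal \cite{Fey}.

For $\eps>0$, put $\theta=2/\eps$ and
\[
F(\mu,\nu)=\max_\pi\ \theta\int x\cdot y\,d\pi-\KL(\pi\,|\,\mu\otimes\nu).
\]
Expanding the square gives
\begin{equation}\label{SF}
SD_\eps(\mu,\nu)=\eps\left(\tfrac12F(\mu,\mu)+\tfrac12F(\nu,\nu)-F(\mu,\nu)\right).
\end{equation}

\begin{lem}[Schr\"odinger system, see \cite{Nutz}]\label{schr}
There are positive continuous functions $U,V$ on $X$ such that
\begin{equation}\label{sys}
U(x)=\int\frac{e^{\theta x\cdot y}}{V(y)}\,d\nu(y),\qquad V(y)=\int\frac{e^{\theta x\cdot y}}{U(x)}\,d\mu(x).
\end{equation}
For every positive continuous solution on the supports of $\mu$ and $\nu$, we have $F(\mu,\nu)=\int\log U\,d\mu+\int\log V\,d\nu$.
\end{lem}

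We may replace $(U,V)$ by $(tU,V/t)$ and so arrange that $\int U^{-1}d\mu=1$. With this normalization, $|\log V|\le d\theta$ and $|\log U|\le2d\theta$ on $X$.

\section{The spectrum of Sinkhorn multidimensional scaling}\label{spec}

In this section, we introduce two measures of what is lost in dimension $k$ and estimate them from both sides.

\begin{dfn}
For $\eps\ge0$ and $\mu_1,\dots,\mu_N\in\PP$, let $A_\eps=(SD_\eps(\mu_i,\mu_j))_{ij}$ and $B_\eps=-\frac12H_NA_\eps H_N$. Define
\[
\Lambda_k(\eps)=\sup_{N}\ \sup_{\mu_1,\dots,\mu_N}\frac{s_k(B_\eps)}{N},\qquad
E_k(\eps)=\inf_{\operatorname{rank}K\le k}\ \sup_{\PP\times\PP}|SD_\eps-K| .
\]
\end{dfn}

\begin{thm}[Eigenvalue decay of Sinkhorn MDS]\label{main}
Let $d\ge1$ and $\omega(k)=(\log k)^{1+1/d}\log\log k$. For every $\eps>0$ and every integer $k$ with
\begin{equation}\label{thr}
\log k\ge C(\eps+\eps^{-1})^{3d+2},
\end{equation}
we have
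\[
e^{-C\omega(k)}\le\Lambda_{k+1}(\eps)\le E_k(\eps)\le e^{-c\,\omega(k)} .
\]
\end{thm}

\begin{thm}[The case $\eps=0$]\label{wass}
Let $d\ge2$ and $k\ge2$. Then
\[
c\,k^{-1/2}(\log k)^{-8}\le\Lambda_k(0)\le2d\,k^{-1/2}.
\]
Moreover, $E_k(\eps)\ge c(\log k)^{-8}$ whenever $0\le\eps\le c(\log k)^{-8}$.
\end{thm}

\begin{rem}
Inverting Theorem \ref{main} gives \eqref{rank}. By Theorem \ref{wass}, for $d\ge2$ some power of $1/\eps$ is necessary in \eqref{thr}.

If all positive eigenvalues are kept, the mean squared norm of the MDS embedding is $N^{-1}\sum_j\lambda_j^+$. For $\eps>0$, it is at most $\sum_k\Lambda_k(\eps)<\infty$. For $\eps=0$ and $d\ge2$, it is unbounded over all families: since $\operatorname{tr}B_0\ge0$, it is at least $k\,s_k(B_0)/(2N)$.
\end{rem}

\begin{rem}
For $d=2$, the numbers $\Lambda_k(\eps)$ do not change if we allow only the shapes of \cite{YOC}, that is, normalized length measures on rectifiable star-shaped Jordan curves in $X$. Indeed, these are dense in $\PP$. Given $\sum_lm_l\delta_{p_l}$ with atoms in the interior of $X$ on distinct open rays, take a smooth star-shaped curve through the $p_l$. Adding radial oscillations of length $nm_l$ within distance $1/n$ of each $p_l$, and letting $n\to\infty$, we obtain the given measure in the limit.
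\end{rem}

The inequality $\Lambda_{k+1}\le E_k$ follows at once from the facts recalled after \eqref{mds}. We prove the two outer inequalities of Theorem \ref{main} in turn.

\subsection{The upper estimate}

Call a holomorphic function depending on parameters $(\mu,\nu)$ \emph{additive} if it is the sum of a holomorphic function whose only parameter is $\mu$ and one whose only parameter is $\nu$. The next lemma shows that solving an additive system of equations produces a kernel of small approximate rank.

\begin{lem}[Separation of variables]\label{sep}
Let $w_j\in(0,1/2]$, $j\in\NN$, and assume that $Z(\tau)=\prod_j(1-w_j^\tau)^{-1}$ is finite for all $\tau>0$. For $(\mu,\nu)$ in a product set, let $G_j$ and $h$ be additive holomorphic functions on the open ball of radius $2$ in $\ell^\infty(\CC)$, with $|G_j|\le w_j$ and $|h|\le h_0$.

Then $G=(G_j)$ is a contraction of the closed unit ball. Let $\zeta^*(\mu,\nu)$ be its fixed point. For all $\delta,\tau>0$, the kernel $h(\zeta^*(\mu,\nu);\mu,\nu)$ is uniformly within $2h_0\delta^{1/2}Z(1/2)^2$ of a kernel of rank at most $2\delta^{-\tau}Z(\tau)^8$.
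\end{lem}

\begin{proof}
By Cauchy's estimate, the differentials of $G_j$ and $h$ have norms at most $w_j$ and $h_0$ on the closed unit ball. Hence $G$ is $\frac12$-Lipschitz there. Replacing $G_j$ by zero for $j>n$ moves the fixed point by at most $2\sup_{j>n}w_j$, which tends to zero. It therefore suffices to treat $n$ variables and to obtain half of the stated error.

Apply Lemma \ref{good} with $\psi=h\det(I-G')$. Both sides are holomorphic for $|s|<2$, since $sG$ remains a contraction and $|[\zeta^a](\psi G^a)|\le w^a\sup_{\|\zeta\|\le1}|\psi|$. Setting $s=1$ and expanding the determinant in principal minors, we get
\[
h(\zeta^*)=\sum_{a\in\NN_0^n}\ \sum_{S\subset\{1,\dots,n\}}T_{a,S},\qquad
T_{a,S}=(-1)^{|S|}[\zeta^a]\big(h\,G^a\det(G')_{S,S}\big).
\]
The $j$-th row of $G'$ has $\ell^1$ norm at most $w_j$. With $w^S=\prod_{j\in S}w_j$, it follows that
\[
|T_{a,S}|\le h_0\,w^aw^S .
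\]

Next, split each factor of $T_{a,S}$ into products of a function with parameter $\mu$ and a function with parameter $\nu$. The factor $h$ gives two products, and the binomial formula for $G^a$ gives $\prod_j(a_j+1)$. The determinant of a sum of two matrices is a signed sum of at most $4^{|S|}$ products of a minor of the first and a minor of the second. Finally, the Leibniz rule for $[\zeta^a]$ gives $\prod_j(a_j+1)$ terms. Therefore
\[
\operatorname{rank}T_{a,S}\le2\cdot4^{|S|}\prod_j(a_j+1)^2 .
\]

Keep the terms with $w^aw^S\ge\delta$. Their total rank is at most
\[
\sum_{a,S}2\cdot4^{|S|}\prod_j(a_j+1)^2\Big(\frac{w^aw^S}{\delta}\Big)^\tau\le2\delta^{-\tau}Z(\tau)^8,
\]
because both $1+4x$ and $\sum_{m\ge0}(m+1)^2x^m$ are at most $(1-x)^{-4}$. The remaining terms add up to at most $h_0\delta^{1/2}\sum_{a,S}(w^aw^S)^{1/2}\le h_0\delta^{1/2}Z(1/2)^2$.
\end{proof}

\begin{proof}[Proof of the upper estimate in Theorem \ref{main}]
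Put $\vartheta=1+\theta$ and $r=e^{-C_1\vartheta^2}$, where $C_1=C_1(d)$ will be chosen large. The constants in the bounds $e^{C\vartheta}$ below do not depend on $C_1$. Let $\rho=1/(d\vartheta)$ and
\[
\widetilde X=\{z\in\CC^d:\ |z-x|_\infty<\rho\text{ for some }x\in X\}.
\]

\emph{Step 1: a partition of $\PP$.} We claim that $\PP$ can be divided into at most $\exp(C\vartheta^{3d+2})$ classes such that
\begin{equation}\label{class}
\Big|\int\psi\,d(\mu-\mu_0)\Big|\le r^2\sup_{\widetilde X}|\psi|
\end{equation}
whenever $\mu,\mu_0$ are in the same class and $\psi$ is holomorphic on $\widetilde X$.

Partition $X$ into at most $C\vartheta^d$ cubes of side at most $\rho$. Suppose that $|\psi|\le1$. On a cube with center $x_c$, the Taylor coefficients of $\psi$ in the variable $(x-x_c)/\rho$ are at most $1$ in modulus. The terms of degree greater than $n$ thus contribute at most $C2^{-n/2}$, which is at most $r^2/4$ for some $n\le C\vartheta^2$. The integrals of the remaining monomials over the cubes, with respect to $\mu$, are $n'\le C\vartheta^{3d}$ numbers in $[-1,1]$. Classify $\mu$ by sorting these numbers into intervals of length $r^2/(2n')$. This gives \eqref{class} with at most $(5n'/r^2)^{n'}$ classes, and proves the claim.

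\emph{Step 2: an additive form of the Schr\"odinger system.} Fix two classes with representatives $\mu_0,\nu_0$, and let $\mu,\nu$ range over these classes. Let $(U_0,V_0)$ be the normalized solution of \eqref{sys} for $(\mu_0,\nu_0)$. Both functions extend holomorphically by \eqref{sys}. Since $\operatorname{Re}e^z\ge1/6$ for $|z|\le1$, we have $|U_0|,|V_0|\ge e^{-C\vartheta}$ on $\widetilde X$.

For $\alpha\in\NN_0^d$, put $\phi_\alpha(x)=(x/2)^\alpha$ and $\sigma_\alpha=(4\theta)^{|\alpha|}/\alpha!$. Then
\[
e^{\theta x\cdot y}=\sum_\alpha\sigma_\alpha\phi_\alpha(x)\phi_\alpha(y),\qquad
\sup_{\widetilde X}|\phi_\alpha|\le1,\qquad \sum_\alpha(\sigma_\alpha+\sigma_\alpha^{1/2})\le e^{C\vartheta}.
\]
For a pair of sequences $\xi=(\xi',\xi'')$, define the pair of functions
\[
\cA\xi=\Big(U_0^{-1}\sum_\alpha\sigma_\alpha\xi'_\alpha\phi_\alpha,\ V_0^{-1}\sum_\alpha\sigma_\alpha\xi''_\alpha\phi_\alpha\Big).
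\]
Let $u_\alpha=\int\phi_\alpha V_0^{-1}d\nu_0$, $v_\alpha=\int\phi_\alpha U_0^{-1}d\mu_0$ and $\Pi f=\int f\,d\mu_0$. For $f,g\in C(X;\CC)$ bounded by $1/2$, define the pair of bounded sequences
\[
\Gamma(f,g;\mu,\nu)=\Big(\int\frac{\phi_\alpha\,d\nu}{V_0(1+g)}-u_\alpha,\ \int\frac{\phi_\alpha\,d\mu}{U_0(1+f)}-v_\alpha+v_\alpha\Pi f\Big)_\alpha .
\]
The term with $\Pi f$ removes the scaling invariance of \eqref{sys}.

Suppose that $\xi$ is real, that $(f,g)=\cA\xi$ is bounded by $1/2$, and that $\xi=\Gamma(\cA\xi;\mu,\nu)$. Then $U=U_0(1+f)$ and $V=V_0(1+g)$ are positive and satisfy \eqref{sys}, except for an extra term $(\Pi f)V_0$ on the right of the second equation. Integrate the first equation against $\mu/U$ and the second against $\nu/V$, and subtract. We find $(\Pi f)\int(V_0/V)\,d\nu=0$, so $\Pi f=0$. By Lemma \ref{schr},
\begin{equation}\label{val}
F(\mu,\nu)=\int\big(\log U_0+\log(1+f)\big)d\mu+\int\big(\log V_0+\log(1+g)\big)d\nu .
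\end{equation}

\emph{Step 3: the linearized system.} Let $\cB$ be the differential of $\Gamma(\cdot,\cdot;\mu_0,\nu_0)$ at $(0,0)$. In the supremum norms, $\|\cA\|,\|\cB\|\le e^{C\vartheta}$. A direct computation gives
\[
\cA\cB(f,g)=(-Pg,\ -Qf+\Pi f).
\]
Here $P$ and $Q$ are the Markov operators obtained by integrating the kernel $e^{\theta x\cdot y}/(U_0(x)V_0(y))$ against $\nu_0$ in $y$ and against $\mu_0$ in $x$, respectively. The equation $(I-\cA\cB)(f,g)=(f_1,g_1)$ is equivalent to
\[
g=g_1-(Q-\Pi)f,\qquad f-(PQ-\Pi)f=f_1-Pg_1 .
\]
The operator $PQ$ preserves $\mu_0$, and $PQ\ge e^{-4d\theta}\Pi$ because the kernel is at least $e^{-4d\theta}$. By Doeblin's argument, $(PQ-\Pi)^m=(PQ)^m-\Pi$ has norm at most $2(1-e^{-4d\theta})^m$ for $m\geq1$. Thus $\|(I-\cA\cB)^{-1}\|\le e^{C\vartheta}$. Consequently,
\[
\mathcal R=(I-\cB\cA)^{-1}=I+\cB(I-\cA\cB)^{-1}\cA
\]
has norm at most $e^{C\vartheta}$ on bounded sequences.

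\emph{Step 4: application of Lemma \ref{sep}.} From now on, $\alpha$ runs over two copies of $\NN_0^d$. For $\|\zeta\|_\infty<2$, set $\xi_\alpha=r\sigma_\alpha^{-1/2}\zeta_\alpha$. The series defining $\cA\xi$ converge on $\widetilde X$, and are bounded there by $e^{C\vartheta}r\le1/2$ if $C_1$ is large. Define
\[
G_\alpha(\zeta;\mu,\nu)=r^{-1}\sigma_\alpha^{1/2}\Big(\mathcal R\big[\Gamma(\cA\xi;\mu,\nu)-\cB\cA\xi\big]\Big)_\alpha .
\]
Let $h(\zeta;\mu,\nu)$ be the right side of \eqref{val} with $(f,g)=\cA\xi$. These functions are holomorphic and additive, and $|h|\le C\vartheta$.

At $(\mu_0,\nu_0)$, the square bracket is a quadratic Taylor remainder and has norm at most $e^{C\vartheta}r^2$. By \eqref{class}, passing to $(\mu,\nu)$ changes it by at most $e^{C\vartheta}r^2$. Hence $|G_\alpha|\le e^{C\vartheta}r\sigma_\alpha^{1/2}$. For $m=|\alpha|$, we have
\[
\sigma_\alpha^{1/2}\le(4d\vartheta)^{m/2}(m!)^{-1/2}\le e^{4d^2\vartheta^2}(m!)^{-1/4}.
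\]
We now fix $C_1$ so large that
\[
|G_\alpha|\le w_\alpha:=\tfrac12(|\alpha|!)^{-1/4}.
\]
The fixed point $\zeta^*$ is real, because $G$ preserves real sequences. The corresponding $\xi$ is bounded, since it lies in the range of $\mathcal R$. Applying $I-\cB\cA$ to it gives $\xi=\Gamma(\cA\xi;\mu,\nu)$. By Step 2, $h(\zeta^*)=F(\mu,\nu)$.

\emph{Step 5: counting.} For $t$ larger than a constant, choose
\[
\delta=e^{-t},\qquad m_0=(t/\log t)^{1/(d+1)},\qquad\tau=(m_0\log t)^{-1}.
\]
Then $\delta^{-\tau}=\exp(m_0^d)$. The indices with $|\alpha|<\sqrt{m_0}$ contribute at most $Cm_0^{d/2}\log t$ to $\log Z(\tau)$. For the other indices, $\log(|\alpha|!)\ge c|\alpha|\log t$, and so $w_\alpha^\tau\le e^{-c|\alpha|/m_0}$. They contribute at most
\[
C\sum_{m\ge1}m^{d-1}\log\frac1{1-e^{-cm/m_0}}\le Cm_0^d .
\]
Also, $Z(1/2)\le C$. We apply Lemma \ref{sep} to each pair of classes, extend the approximations by zero, and add them. This shows that $F$ is uniformly within $C\vartheta e^{-t/2}$ of a kernel of rank at most
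\[
\exp\big(C\vartheta^{3d+2}+C(t/\log t)^{d/(d+1)}\big).
\]
Take $t=c_1\omega(k)$ with $c_1$ small, and then take the constant in \eqref{thr} large. The rank is then at most $k-2$, and \eqref{SF} gives $E_k(\eps)\le C\eps\vartheta e^{-t/2}\le e^{-t/4}$.
\end{proof}

\subsection{The lower estimate}

We will recover a large identity matrix from linear combinations of values of $F$. Let $T\ge2$ be an integer, and put
\[
\cI=\{T,\dots,2T-1\}^d,\qquad M=T^d,\qquad p=\lfloor M/2\rfloor .
\]
The useful property of $\cI$ is that no sum of two or more of its elements belongs to $\cI$. For $z\in\CC$, the function $L_z(x,y)=e^{zx\cdot y}-1$ is bounded on $\cI\times[0,1]^d$ by $\ell(z)=1+e^{2dT|z|}$.

\begin{lem}[Complex extension]\label{ext}
Let $a$ and $b$ be complex measures on $\cI$ and $[0,1]^d$ with total variations $\|a\|,\|b\|<1/(24\ell(z))$. The system
\begin{equation}\label{csys}
u(x)=s\int\frac{L_z(x,y)}{1+v(y)}\,db(y),\quad
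v(y)=s\int\frac{L_z(x,y)}{1+u(x)}\,da(x),\quad
s=1+s\int\frac{u\,da}{1+u}
\end{equation}
has a unique continuous solution with $|u|,|v|,|s-1|\le1/4$. The function
\[
\Psi(a,b;z)=\int\log(1+u)\,da+\int\log(1+v)\,db-\log s
\]
is holomorphic in $(a,b,z)$, and $|\Psi|\le1$. If $a,b\ge0$ and $0\le z\le\theta/(2T)$, then $\Psi(a,b;z)=F(\mu,\nu)$ for the probability measures
\[
\mu=(1-\|a\|)\delta_0+\sum_{x\in\cI}a(\{x\})\,\delta_{zx/\theta},\qquad\nu=(1-\|b\|)\delta_0+b .
\]
\end{lem}

\begin{proof}
The right sides of \eqref{csys} map the ball of radius $1/2$ about $(0,0,1)$ holomorphically into the ball of radius $1/8$. By Cauchy's estimate, this map is $\frac12$-Lipschitz on the ball of radius $1/4$. Iteration gives existence, uniqueness and holomorphy, and the bound on $\Psi$ is immediate.

For the last assertion, note that the solution is real. The first two equations imply $\int\frac{u}{1+u}da=\int\frac{v}{1+v}db$. View $u$ as a function on the points $zx/\theta$, with $u(0)=0$, and note that $v(0)=0$. The third equation then reads
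\[
\int\frac{d\mu}{1+u}=\int\frac{d\nu}{1+v}=\frac1s .
\]
Together with the first two equations, this shows that $U=1+u$ and $V=(1+v)/s$ solve \eqref{sys} on the supports. We conclude by Lemma \ref{schr}.
\end{proof}

\begin{lem}[Exact solution at $z=2\pi\ii$]\label{exact}
Let $a=\sum_{x\in\cI}a_x\delta_x$ and $b=\sum_{x\in\cI}2b_x\cos(2\pi x\cdot y)\,dy$. Let $I,J\subset\cI$ have $p$ elements each. The Taylor coefficient of $\prod_{x\in I}a_x\prod_{x\in J}b_x$ in $\Psi(a,b;2\pi\ii)$ is zero if $I\ne J$, and is $(-1)^{p-1}(2p-2)!/p!$ if $I=J$.
\end{lem}

\begin{proof}
Take the $a_x,b_x$ small. Put $\chi_x(y)=e^{2\pi\ii x\cdot y}$ and $a_0=1-\sum_xa_x$. Let $\kappa$ be the solution near $1$ of
\[
\kappa\Big(1+\sum_xt_x\Big)=1,\qquad t_x=\frac{a_x}{\kappa+b_x}.
\]
Since $b_xt_x=a_x-\kappa t_x$, we have
\begin{equation}\label{beta}
\sum_xb_xt_x=\kappa-a_0 .
\end{equation}
We claim that the solution of \eqref{csys} is
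\[
1+u(x)=\frac{\kappa+b_x}{a_0},\qquad1+v=\kappa\Big(1+\sum_xt_x\chi_x\Big),\qquad s=\frac{\kappa}{a_0}.
\]
The second and third equations follow from the definition of $\kappa$. For the first, expand $(1+v)^{-1}$ in a geometric series. The measure $b$ annihilates the constants and every product of two or more of the $\chi_x$, while $\int\chi_x\,db=b_x$. Therefore
\[
s\int\frac{\chi_x-1}{1+v}\,db=\frac1{a_0}\Big(b_x+\sum_{x'}b_{x'}t_{x'}\Big)=u(x),
\]
which proves the claim. In the same way, $\int\log(1+v)\,db=\sum_xb_xt_x$. Hence
\[
\Psi=\sum_xa_x\log\frac{\kappa+b_x}{a_0}+\kappa-a_0-\log\frac\kappa{a_0}.
\]
The partial derivative of this expression in $\kappa$ vanishes. Thus $\partial\Psi/\partial b_x=t_x$, and $\sum_xb_x\,\partial\Psi/\partial b_x=\kappa-a_0$. The required coefficient is therefore $1/p$ times the corresponding coefficient of $\kappa$.

Put $q=\sum_xa_xb_x$. Modulo the ideal generated by the $b_x^2$, equation \eqref{beta} becomes $\kappa=a_0+q/\kappa$, and so $\kappa\equiv\frac12(a_0+\sqrt{a_0^2+4q})$. The part of this series of degree $p$ in $a$ and degree $p$ in $b$ is
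\[
(-1)^{p-1}\frac{(2p-2)!}{p!\,(p-1)!}\,q^p .
\]
Our monomial has coefficient $p!$ in $q^p$ if $I=J$, and coefficient zero otherwise.
\end{proof}

\begin{proof}[Proof of the lower estimate in Theorem \ref{main}]
Let $T$ be the least integer with $2^{M/2}\ge k$. Then $MT\log T\le C\omega(k)$. By \eqref{thr}, we may assume that $T$ is large and that $T\ge\eps+\eps^{-1}$.

\emph{Step 1: the identity matrix.} For arbitrary subsets $I,J\subset\cI$, define the nonnegative measures
\[
a^I=\sum_{x\in I}\delta_x,\qquad b^J=\Big(2M+\sum_{x\in J}2\cos(2\pi x\cdot y)\Big)dy .
\]
Both have mass at most $2M$. Let $Y_{IJ}(z)$ be the coefficient of $\zeta^{2p}$ in $\Psi(\zeta a^I,\zeta b^J;z)$. By Lemma \ref{ext}, it is entire in $z$, and
\begin{equation}\label{growth}
|Y_{IJ}(z)|\le(48M\ell(z))^{2p}\le e^{CMT}\qquad(|z|\le10\pi).
\end{equation}
For $|I|=|J|=p$, put
\[
\widehat Y_{IJ}=\sum_{I'\subset I,\ J'\subset J}(-1)^{|I'|+|J'|}\,Y_{I'J'}(2\pi\ii).
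\]
This is a mixed difference of order $2p$ of a homogeneous polynomial of degree $2p$, whose variables are the $a_x$, the $b_x$ and the coefficient of $dy$. It therefore equals the Taylor coefficient in Lemma \ref{exact}. So $\widehat Y$ is the identity matrix of order $\binom Mp$, multiplied by a number of modulus at least $1$.

\emph{Step 2: return to probability measures.} Put $h=\min(\theta,1)/(2T)$, so that $h\ge1/(2T^2)$. Apply Lemma \ref{extra} to $Y_{IJ}$ with $W=2\pi$, using \eqref{growth}. With a suitable degree $D_1\le CMT$, we obtain nodes $z_l\in[0,h]$ and coefficients $c_l$, independent of $I,J$, such that
\[
\Big|Y_{IJ}(2\pi\ii)-\sum_lc_lY_{IJ}(z_l)\Big|\le\tfrac148^{-M},\qquad\sum_l|c_l|\le e^{CMT\log T}.
\]
Since $\ell(z_l)\le1+e^d$, the function $\zeta\mapsto\Psi(\zeta a^I,\zeta b^J;z_l)$ is holomorphic and bounded by $1$ for $|\zeta|<5W'$, where $W'=c/M$. Apply Lemma \ref{extra} again, with degree $D_2$ and nodes $\zeta_m\in[0,W']$, and take the coefficient of $\zeta^{2p}$ by Cauchy's formula on $|\zeta|=W'$. This expresses $Y_{IJ}(z_l)$ as a linear combination of the values at the $\zeta_m$. The error is at most $2^{-D_2}(W')^{-2p}$, and the coefficients have absolute sum at most $(4e)^{D_2}(W')^{-2p}$.

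By Lemma \ref{ext}, each of these values has the form $F(\mu_{I,l,m},\nu_{J,m})$ with $\mu_{I,l,m},\nu_{J,m}\in\PP$. With a suitable $D_2\le CMT\log T$, we arrive at
\begin{equation}\label{comb}
\Big|Y_{IJ}(2\pi\ii)-\sum_{l,m}c_{lm}F(\mu_{I,l,m},\nu_{J,m})\Big|\le\tfrac128^{-M},\qquad\sum_{l,m}|c_{lm}|\le e^{CMT\log T}.
\end{equation}
There are at most $CM^5$ pairs $(l,m)$.

\emph{Step 3: comparison of ranks.} Apply Sinkhorn MDS to the list of all the $\mu_{I,l,m}$ and $\nu_{J,m}$, which has length $N\le CM^52^M$. Let $\mathbf F$ be the matrix of $F$ on this list. By \eqref{SF}, $B_\eps=\frac\eps2H_N\mathbf FH_N$, and $\mathbf F-H_N\mathbf FH_N$ has rank at most $2$. Thus $\mathbf F$ is entrywise within $2N\Lambda_{k+1}(\eps)/\eps$ of a matrix of rank at most $k+2$. Suppose that
\[
\frac{2N\Lambda_{k+1}(\eps)}{\eps}\sum_{l,m}|c_{lm}|\le\tfrac128^{-M}.
\]
By \eqref{comb}, $Y(2\pi\ii)$ is then entrywise within $8^{-M}$ of a matrix of rank at most $CM^5(k+2)$. Passing from $Y$ to $\widehat Y$ does not increase rank, and it multiplies entrywise errors by at most $4^p$. Hence $\widehat Y$ is within $2^M4^p8^{-M}<1$, in operator norm, of a matrix of that rank. Step 1 now forces
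\[
CM^5(k+2)\ge\binom Mp\ge\frac{2^M}{M+1}.
\]
This contradicts $k\le2^{M/2}$ for large $M$. We conclude that $\Lambda_{k+1}(\eps)\ge\eps e^{-CMT\log T}\ge e^{-C\omega(k)}$.
\end{proof}

\subsection{Comparison with the case $\eps=0$}

The example consists of points sampled from two nearly circular curves, with interlaced sampling angles.

\begin{proof}[Proof of Theorem \ref{wass}]
The upper bound follows from $k\,s_k(B_0)^2\le\|B_0\|_F^2\le(2dN)^2$.

For the lower bounds, let $l\ge1$ be the least integer with $K:=\binom{4l}{2l}\ge2k$. Then $K\le32k$ and $l\le C\log k$. Put $n=4l+2$, $m=2n$ and $\eta=m^{-3}$. For $\xi\in\{\pm1\}^n$, define radii indexed modulo $m$ by $r_{2j}(\xi)=\frac12+\eta\xi_j$ and $r_{2j+1}(\xi)=\frac12$. Identify a coordinate plane of $\RR^d$ with $\CC$. Let $\mu_\xi$ and $\nu_{\xi'}$ be uniform on the $m$ points
\[
x_j=r_j(\xi)e^{2\pi\ii j/m}\qquad\text{and}\qquad y_j=r_j(\xi')e^{2\pi\ii(j+1/2)/m},
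\]
respectively.

By Birkhoff's theorem, an optimal plan is given by a matching that maximizes the sum of the scalar products. Exactly two matchings use only angular neighbors, namely $x_j\mapsto y_j$ and $x_j\mapsto y_{j-1}$. If all radii were $1/2$, every other matching would lose at least $\frac14(\cos\frac\pi m-\cos\frac{3\pi}m)\ge4m^{-2}$. The perturbation changes the value of each matching by at most $2m\eta=2m^{-2}$, so one of the two is optimal. Computing their values gives
\[
SD_0(\mu_\xi,\nu_{\xi'})=f(\xi)+f(\xi')-\gamma\,(\xi\cdot\xi')^+,\qquad\gamma=2m^{-7}\cos(\pi/m),
\]
for some function $f$.

The matrix $((\xi\cdot\xi')^+)$ is diagonalized by the Walsh functions $\prod_{j\in S}\xi_j$. Its eigenvalues are $2^n\hat g(S)$, where $\hat g(S)$ is the mean of $(\sum_j\xi_j)^+\prod_{j\in S}\xi_j$. Consider the $K$ sets $S$ consisting of $n-1$, $n$ and $2l$ other indices. For every even integer $s$,
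\[
\tfrac14\big((s+2)^+-2s^++(s-2)^+\big)=\tfrac12\mathbf 1_{\{s=0\}}.
\]
Averaging first over the last two coordinates, we find
\[
|\hat g(S)|=2^{-4l-1}\big|[t^{2l}](1-t)^{2l}(1+t)^{2l}\big|=2^{-4l-1}\binom{2l}l\ge c\,l^{-3/4}K^{-1/2}.
\]
These $K$ Walsh functions are orthogonal to the constants. The compression of the block $(SD_0(\mu_\xi,\nu_{\xi'}))$ to their span therefore has $K$ singular values of size at least $c\,2^nl^{-31/4}K^{-1/2}$.

Take the family of all the $\mu_\xi$ and $\nu_{\xi'}$, so that $N=2^{n+1}$. The Walsh functions above, extended by zero from either half of the family, are fixed by $H_N$. Hence $s_K(B_0)/N\ge c\,l^{-8}K^{-1/2}$, which gives the bound on $\Lambda_k(0)$.

Finally, $|SD_\eps-SD_0|\le4\eps\log m$ for measures with $m$ atoms \cite[Theorem 2.5]{YOC}. Since $k\le K/2$, the block has Frobenius distance at least $c\,2^nl^{-31/4}$ from every matrix of rank at most $k$. Thus $E_k(\eps)+4\eps\log m\ge c\,l^{-31/4}$, and the last assertion follows.
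\end{proof}

\section{Applications to the visualization of shape functionals}\label{app}

In this section, $\eps>0$, and $\Phi_k$ denotes the Sinkhorn MDS embedding of $\mu_1,\dots,\mu_N$.

\subsection{Universal landmarks}

The approximation in Theorem \ref{main} can be built from Sinkhorn divergences alone. The argument is the maximal-volume principle of \cite{GT}.

\begin{cor}
Assume \eqref{thr}. There are $\bar\mu_1,\dots,\bar\mu_k,\bar\nu_1,\dots,\bar\nu_k\in\PP$ such that $D=(SD_\eps(\bar\mu_i,\bar\nu_j))_{ij}$ is invertible and, for all $\mu,\nu\in\PP$,
\[
\Big|SD_\eps(\mu,\nu)-\sum_{i,j}SD_\eps(\mu,\bar\nu_j)\,(D^{-1})_{ji}\,SD_\eps(\bar\mu_i,\nu)\Big|\le e^{-c\,\omega(k)} .
\]
In particular, for fixed $\eps$, any $N\times N$ Sinkhorn matrix is determined to entrywise accuracy $\delta$ by $N\delta^{-o(1)}$ evaluations of $SD_\eps$.
\end{cor}

\begin{proof}
By compactness, we can choose the landmarks to maximize $|\det D|$. The maximum is positive, since $SD_\eps$ has infinite rank by Theorem \ref{main}. Let $\widehat D$ be $D$ bordered by the row of $\mu$ and the column of $\nu$. The left side equals $\Delta=|\det\widehat D/\det D|$. If $\Delta\ne0$, maximality and Cramer's rule bound the entries of $\widehat D^{-1}$ by $1/\Delta$. So the least singular value of $\widehat D$ is at least $\Delta/(k+1)$. It is also at most $(k+1)E_k(\eps)$. Therefore $\Delta\le(k+1)^2E_k(\eps)$, and Theorem \ref{main} applies.
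\end{proof}

\subsection{Plots of continuous shape functionals}

A plot $\{(\Phi_k(i),J(\mu_i))\}$ can be read as a landscape only if it is close to a graph. The next result applies to the double-well and cone-type functionals of \cite{YOC}, and to Dido's functional on any $C^1$-compact family of regular Jordan curves.

\begin{cor}
Let $J$ be a continuous real function on a compact set $\mathcal K\subset\PP$, and let $\eta>0$. There is $L>0$ with the following property. For every $k$ satisfying \eqref{thr} and all $\mu_1,\dots,\mu_N\in\mathcal K$, some $L$-Lipschitz function $f:\RR^k\to\RR$ satisfies
\[
\Big(\frac1N\sum_{i=1}^N|J(\mu_i)-f(\Phi_k(i))|^2\Big)^{1/2}\le\eta+Le^{-c\,\omega(k)} .
\]
If $|J(\mu)-J(\nu)|\le L\,SD_\eps(\mu,\nu)^{1/2}$ on $\mathcal K$, the estimate holds with $\eta=0$.
\end{cor}

\begin{proof}
By compactness and the positivity of $SD_\eps$, there is $L$ such that $|J(\mu)-J(\nu)|\le2\eta+L\,SD_\eps(\mu,\nu)^{1/2}$ on $\mathcal K$. Put $t_i=(\sum_{j>k}\lambda_j^+v_j(i)^2)^{1/2}$. By \eqref{mds},
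\[
SD_\eps(\mu_i,\mu_{i'})^{1/2}\le|\Phi_k(i)-\Phi_k(i')|+t_i+t_{i'} .
\]
Consequently, $f(y)=\min_i\big(J(\mu_i)+\eta+Lt_i+L|y-\Phi_k(i)|\big)$ satisfies $|J(\mu_i)-f(\Phi_k(i))|\le\eta+Lt_i$. Since $\omega(j)/\log j\to\infty$, Theorem \ref{main} gives $N^{-1}\sum_it_i^2\le\sum_{j>k}\Lambda_j(\eps)\le e^{-c\,\omega(k)}$.
\end{proof}

\subsection{Cone-type shape functionals and large regularization}

We close with the alignment question of \cite{YOC}. In the limit $\eps\to\infty$ it has an elementary answer, which does not need Theorem \ref{main}.

\begin{prop}[Alignment]
Fix $\mu_1,\dots,\mu_N\in\PP$ with barycenters $m_i$ and covariance matrices $\Sigma_i$. Assume that the $m_i$ affinely span $\RR^d$. Let $R_i$ be the residuals of the least-squares affine regression of $\Sigma_i$ on $m_i$. Then, as $\eps\to\infty$,
\[
SD_\eps(\mu_i,\mu_j)=|\Phi_d(i)-\Phi_d(j)|^2+\eps^{-1}\|R_i-R_j\|_F^2+O(\eps^{-2}).
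\]
In particular, the plot of the cone-type functional $SD_\eps(\cdot,\mu_1)^{1/2}$ approaches the circular cone $\{(y,|y-\Phi_d(1)|):y\in\RR^d\}$.
\end{prop}

\begin{proof}
Put $q(x,y)=(x-m_i)\cdot(y-m_j)$. Under $\mu_i\otimes\mu_j$, it has mean zero and second moment $\operatorname{tr}(\Sigma_i\Sigma_j)$. The Gibbs variational inequality bounds $F(\mu_i,\mu_j)-\theta m_i\cdot m_j$ from above by $\log\int e^{\theta q}\,d(\mu_i\otimes\mu_j)$. For small $\theta$, the coupling $(1+\theta q)\,\mu_i\otimes\mu_j$ gives a lower bound. The two bounds agree to second order, so
\[
F(\mu_i,\mu_j)=\theta\,m_i\cdot m_j+\tfrac12\theta^2\operatorname{tr}(\Sigma_i\Sigma_j)+O(\theta^3).
\]
Hence $B_\eps=B^{(0)}+\eps^{-1}B^{(1)}+O(\eps^{-2})$, where $B^{(0)}$ and $B^{(1)}$ are the Gram matrices of the centered $m_i$ and the centered $\Sigma_i$.

Let $P$ be the orthogonal projection onto $\ker B^{(0)}$, and let $P_\eps$ be the spectral projection for the $N-d$ smallest eigenvalues of $B_\eps$. Since $B^{(0)}$ has exactly $d$ positive eigenvalues, $P_\eps-P=O(\eps^{-1})$. Therefore $P_\eps B^{(0)}P_\eps=(P_\eps-P)B^{(0)}(P_\eps-P)=O(\eps^{-2})$. The part of $B_\eps$ discarded by $\Phi_d$ is thus
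\[
P_\eps B_\eps P_\eps=\eps^{-1}PB^{(1)}P+O(\eps^{-2}).
\]
The matrix $PB^{(1)}P$ is the Gram matrix of the $R_i$, and the result follows from \eqref{mds}.
\end{proof}

\section{Conclusions}\label{con}

We determined the worst-case eigenvalue decay of Sinkhorn MDS on the whole space of measures, up to constants in the exponent. For every $\eps>0$ the decay is faster than any power. For $\eps=0$ and $d\ge2$ it is essentially as slow as boundedness allows. We also obtained universal landmarks, a guarantee that plots of continuous shape functionals are nearly graphs, and the alignment of cone-type plots in the limit of large regularization.

Theorem \ref{main} concerns large $k$, and it does not say that two coordinates suffice when $\eps$ is small. We have not identified the optimal power of $1/\eps$ in \eqref{thr} or the leading constant in \eqref{rank}. Two further questions remain open: how to select the landmarks efficiently, and whether the alignment improves monotonically with $\eps$ for natural families of shapes.

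\end{document}
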